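\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Long-Term Contracts with Costly Convex Self-Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This note finds the competitive long-term contract for a naive consumer with a convex cost of self-control, and asks whether a long horizon protects him. For present-biased consumers it does. Heidhues and K\H{o}szegi (2010) showed that competing lenders exploit naivety, but Gottlieb and Zhang (2021) proved that the welfare loss vanishes as the number of periods grows (see Citanna et al.\ (2023) for existence). Their consumer never resists temptation. Costly resistance was modeled by Gul and Pesendorfer (2001, 2004), and convex costs by Fudenberg and Levine (2006) and Noor and Takeoka (2010, 2015). Masatlioglu, Nakajima and Ozdenoren (2019), extending their limited willpower analysis (2020), show that convexity leads a one-shot seller to offer a compromising contract, in which the chosen offer is accompanied by a bait and a decoy. We allow any finite menu in every period.

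We assume exclusive contracts, known preferences, and a utility of consumption that is bounded below and unbounded above. Three offers per period then suffice, and equilibrium consumption maximizes an explicit recursive utility. When temptation puts positive weight on the future, we compute the exact worst-case share of efficient welfare that survives in the long run. \emph{The inefficiency vanishes in all economies if and only if the cost is linear or the consumer is sophisticated.} If, in addition, he is fully naive and the cost is strictly convex, it vanishes in no economy, and without uncertainty he saves too much at every date. When only current consumption tempts, the loss can be total. For a fully naive consumer with square-root utility, no uncertainty and a discount rate equal to the interest rate, any quadratic cost, however small, drives welfare to zero. Limiting his menus to two offers restores long-run efficiency.

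Other sources of persistent inefficiency are known. Gottlieb and Zhang point to unobserved present bias and to non-exclusive contracts, and Citanna and Siconolfi (2022) to non-degenerate beliefs about future bias. Chatterjee and Garrett (2026) obtain persistent backloading with stochastic discounting, measuring welfare by the realized, impatient discount factors. None of these is present here. We keep the welfare criterion of Gottlieb and Zhang, and we follow their strategy of reducing equilibrium to a time-consistent program.

\section{Model}

Public information is described by an infinite event tree with a single node at date $1$. Each node $n$ has finitely many successors $n'$, all with positive probability. The relationship lasts $T$ periods. Firms are risk neutral and face a gross interest rate $R>0$. The consumer's income has expected present value $W_T>0$, where $W_T$ is nondecreasing with a finite limit $W$. A \emph{plan} $c$ assigns consumption $c_n\ge0$ to each node, with zero after date $T$. It is feasible if $\E\sum_t R^{1-t}c_t\le W_T$.

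The discount factor is $\delta\in(0,1)$. The utility $u$ is continuous, strictly increasing, strictly concave, unbounded, and continuously differentiable on $(0,\infty)$. We assume $u(0)=0$, $u'(0+)=\infty$ and
\begin{equation}\label{sum}
\sum_{t\ge1}\delta^{t-1}u(R^{t-1}W)<\infty .
\end{equation}
An \emph{economy} consists of the tree, $u$, $\delta$, $R$ and $(W_T)$.

A contract at a node is a finite nonempty menu of offers. An offer specifies current consumption and, before date $T$, a contract at each successor. We summarize an offer by $(a,b)\in\mathbb R_+^2$. Here $a$ is the utility of current consumption, and $b$ is $\delta$ times the expected perceived value of the continuation contract, with $b=0$ at date $T$. As in Krusell, Kuru\c{s}\c{c}u and Smith (2010), the utility and temptation values are
\[
U=a+b,\qquad V=a+\beta b,\qquad \beta\in[0,1).
\]
The cost function $\varphi:\mathbb R_+\to\mathbb R_+$ is convex, continuous and strictly increasing, with $\varphi(0)=0$. From a menu $C$ the consumer picks an offer $x$ that maximizes
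\[
U(x)-\varphi\big(\max_{C} V-V(x)\big),
\]
and the firm may break his ties. In advance, he believes that his cost function will be $\kappa\varphi$, where $\kappa\in[0,1]$. Thus the \emph{perceived value} of $C$ is
\[
\max_{y\in C}\Big\{U(y)-\kappa\varphi\big(\max_C V-V(y)\big)\Big\}\ \ge 0.
\]
He is fully naive if $\kappa=0$ and sophisticated if $\kappa=1$. This recursive description of naivety follows Ahn, Iijima and Sarver (2020), who work with linear costs.

The contract is signed before date $1$ and binds both sides. We use the standard reduced form of competition: an \emph{equilibrium} contract maximizes perceived value subject to the feasibility of the plan that the consumer actually follows.

Welfare is $S(c)=\E\sum_t\delta^{t-1}u(c_t)$, and $S_n(c)$ is its continuation value at node $n$. Self-control costs are left out, which can only understate the loss. By Jensen's inequality, $\E u(c_t)\le u(R^{t-1}W)$. So, by (\ref{sum}) and dominated convergence, any sequence of feasible plans has a subsequence that converges at every node and along which welfare converges to the welfare of the limit. The limit costs at most $W$.

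It follows that the infinite-horizon problem with wealth $W$ has an efficient plan $c^*$, with welfare $S^*$. This plan is unique, deterministic and positive, exhausts the budget, and satisfies $u'(c^*_t)=\delta Ru'(c^*_{t+1})$. Truncating and rescaling $c^*$ shows that efficient welfare $S^*_T$ for horizon $T$ converges to $S^*$.

A \emph{limit plan} $\bar c$ is a node-by-node limit of equilibrium plans $c^T$ along some sequence $T\to\infty$. The inefficiency \emph{vanishes} if $c^*$ is the only limit plan, and \emph{persists} if $c^*$ is not a limit plan. In the first case $S^*_T-S(c^T)\to0$. In the second, this loss is bounded away from zero over all equilibria for all large $T$.

\subsection{Solving for Equilibrium Contract}

The cost function enters through two functions $H$ and $g$. For $r\ge0$ set
\begin{equation}\label{H}
s=\frac{r+\varphi(r)}{1-\beta},\qquad H(s)=\frac{r+\beta\varphi(r)}{1-\beta},\qquad g(s)=s-H(s)=\varphi(r).
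\end{equation}
Both are increasing bijections of $\mathbb R_+$, and $r=H(s)-\beta s$. In words, $H(s)$ is the largest immediate utility that the consumer can refuse in order to keep $s$ units of future utility, and $g(s)$ is the cost of refusing it.

A chord of $\varphi$ with slope $k$ corresponds to a chord of $H$ with slope $(1+\beta k)/(1+k)$, which is strictly decreasing in $k$. Hence $H$ is concave. It is strictly concave when $\varphi$ is strictly convex, and linear exactly when $\varphi$ is linear. Primes on $H$ and $\varphi$ denote right derivatives. We have $0<H'\le1$, and the extreme slopes are
\[
h_0=H'(0)=\frac{1+\beta\varphi'(0)}{1+\varphi'(0)},\qquad
h_\infty=H'(\infty)=\lim_{r\to\infty}\frac{1+\beta\varphi'(r)}{1+\varphi'(r)}\ge\beta .
\]
Let $Y(a,s)=H^{-1}(a+H(s))$. We begin with a single period, and look for the highest perceived value of a menu from which $x=(a,b)$ is chosen.

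\textsc{Commitment Contract:} The menu $\{x\}$ has perceived value $a+b$.

\textsc{Indulging and Compromising Contracts:} Take $s\in[0,b]$, write $Y=Y(a,s)$, and add to $x$ the bait and the decoy
\[
y=(0,\ b-s+Y),\qquad z=(H(Y),\ b-s).
\]
For $s=0$ we have $z=x$, and the contract is indulging. For $s>0$ it is compromising. In both cases $V(z)-V(x)=H(s)-\beta s\ge0$ and $V(z)-V(y)=H(Y)-\beta Y\ge0$. So $z$ is the most tempting offer, and by (\ref{H}) choosing $x$ costs $g(s)$ and choosing $y$ costs $g(Y)$. Each of the three offers is then worth $b-s+H(Y)$ net of cost, so $x$ is an optimal choice. The perceived value is at least
\[
U(y)-\kappa g(Y)=a+b+(1-\kappa)g(Y)-g(s).
\]
Choosing $s$ optimally, the firm obtains at least
\begin{equation}\label{A}
A(a,b)=a+b+\max_{0\le s\le b}\big\{(1-\kappa)g(Y(a,s))-g(s)\big\}.
\end{equation}

\textsc{Arbitrary Menus:} No menu does better. Let $x=(a,b)$ be chosen from some menu, let $y$ attain its perceived value, and let $z$ be a most tempting offer. Put $r=V(z)-V(x)$, $\tau=V(z)-V(y)$ and $m=U(y)-U(x)$. The perceived value is $a+b+m-\kappa\varphi(\tau)$. If $m\le0$, this is at most $a+b\le A(a,b)$. Suppose $m>0$. We have
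\begin{equation}\label{three}
r+\varphi(r)\le(1-\beta)b,\qquad m\le\varphi(\tau)-\varphi(r),\qquad \tau-r+\beta m\le(1-\beta)a .
\end{equation}
The first inequality holds because $U(x)-\varphi(r)\ge U(z)\ge V(z)=V(x)+r$. The second says that $x$ is chosen over $y$. The third is a rearrangement of $V(y)\ge\beta U(y)$.

Pick $r'\in(r,\tau]$ with $\varphi(r')=\varphi(r)+m$, and let $s,s'$ correspond to $r,r'$ in (\ref{H}). By (\ref{three}), $s\le b$ and
\[
H(s')-H(s)=\frac{r'-r+\beta m}{1-\beta}\le a,
\]
so $s'\le Y(a,s)$. Since $m=g(s')-g(s)$ and $\varphi(\tau)\ge g(s')$, the perceived value is at most
\begin{equation}\label{upper}
a+b+(1-\kappa)g(Y(a,s))-g(s)\le A(a,b).
\end{equation}
If the menu has only two offers, then $\tau>r$ forces $z=x$, so $s=0$ and the indulging contract is best.

For $\kappa=0$, the left side of (\ref{upper}) is $b+Y(a,s)-s$. As $H$ is concave, this is nondecreasing in $s$, and it is strictly increasing if $a>0$ and $\varphi$ is strictly convex. Hence $A(a,b)=Y(a,b)$, and the decoy takes away the consumer's entire future. Figure \ref{fig} shows the resulting menu.

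\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[scale=1.15]
\draw[<->] (0,4.5) node[above]{\scriptsize $a$} -- (0,0) -- (4.8,0) node[right]{\scriptsize $b$};
\draw[dotted] (0,4) -- (4,0);
\node[right] at (1.5,2.7) {\scriptsize $U=P$};
\draw[blue,thick,domain=0:4,smooth] plot (\x,{2*(sqrt(5)-sqrt(1+\x))});
\fill (0,2.472) circle (0.05) node[left]{\scriptsize decoy $(a=H(P))$};
\fill (4,0) circle (0.05) node[below]{\scriptsize bait $(b=P)$};
\fill[red] (1.5,1.31) circle (0.05) node[below left]{\scriptsize $x$};
\end{tikzpicture}
\caption{The menu with perceived value $P$ for a fully naive consumer. The three offers lie on the curve $a+H(b)=H(P)$.}\label{fig}
\end{center}
\end{figure}

We now chain the periods together. For a plan $c$, define
\begin{equation}\label{P}
P_n=u(c_n)\ \text{ at date }T,\qquad P_n=A\big(u(c_n),\,\delta\E_nP_{n'}\big)\ \text{ before date }T,
\end{equation}
and write $P(c)$ for the value at the root. At date $T$ we have $U=V$, so perceived value is the utility of the chosen offer. The function $A$ is continuous and strictly increasing in both arguments. By backward induction and (\ref{upper}), any contract under which the consumer follows $c$ has perceived value at most $P(c)$.

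The bound is attained by using the three offers above at every node on the path. The continuations of $y$ and $z$ pose no difficulty, since any perceived value $v\ge0$ is delivered by a contract without choices that pays $u^{-1}(v)$ once and nothing afterwards. Finally, the set of feasible plans is compact. We have proved the following.

\begin{proposition}\label{p1}
An equilibrium exists, and menus with at most three offers suffice. The equilibrium plans are exactly the feasible plans that maximize $P(c)$. For a fully naive consumer, the recursion before date $T$ is
\begin{equation}\label{rec}
H(P_n)=u(c_n)+H\big(\delta\E_nP_{n'}\big).
\end{equation}
\end{proposition}

The market therefore serves a naive consumer as if he were time consistent, with recursive preferences of the kind studied by Koopmans (1960) and Kreps and Porteus (1978). If $H(s)=hs$, then (\ref{rec}) gives
\[
hP(c)=\E\Big[\sum_{t<T}\delta^{t-1}u(c_t)+h\delta^{T-1}u(c_T)\Big].
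\]
The limit $h=\beta$ of infinitely costly self-control is the auxiliary program of Gottlieb and Zhang, in which only the last period is distorted. Once $H$ is curved, the distortion is no longer confined to the last period.

\subsection{Solving for the Long-Run Welfare Loss}

In this section $\kappa$ is arbitrary and $h_\infty>0$. The latter holds whenever $\beta>0$ or $\varphi'$ is bounded. Let $\mu(K)=\kappa+(1-\kappa)/H'(K)$, which rises from $\mu_0=\mu(0)\ge1$ to $\mu_\infty=\mu(\infty)\le1/h_\infty$. Taking $s=0$ in (\ref{A}) for a lower bound, and using $g(s)\ge(1-\kappa)g(s)$ for an upper bound, we get
\begin{equation}\label{sand}
b+\kappa a+(1-\kappa)H^{-1}(a)\ \le\ A(a,b)\ \le\ \kappa(a+b)+(1-\kappa)Y(a,b).
\end{equation}
Concavity of $H$ gives $H^{-1}(a)\ge a/h_0$ and $Y(a,b)-b\le a/H'(Y(a,b))$. Therefore
\begin{equation}\label{mult}
b+\mu_0a\ \le\ A(a,b)\ \le\ b+\mu(Y(a,b))\,a\ \le\ b+\mu_\infty a .
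\end{equation}

\textsc{The Guarantee:} By (\ref{mult}), $P_n\le\mu_\infty S_n(c)$ at every node. The efficient plan for horizon $T-1$ is feasible for horizon $T$, and its perceived value is at least $\mu_0S^*_{T-1}$. So every equilibrium satisfies
\begin{equation}\label{guar}
\mu_\infty S(c^T)\ \ge\ P(c^T)\ \ge\ \mu_0S^*_{T-1}.
\end{equation}

\textsc{The Worst Case:} We show that no better guarantee is possible, even in the limit. Suppose $\mu_0<\mu_\infty$, and fix any tree, $\delta$ and $(W_T)$, with $R=1/\delta$. Take $\theta\in(\mu_0/\mu_\infty,1)$ and $K>0$ with $\mu(K)<\theta\mu_\infty$. For a large integer $j$, let
\[
u(c)=\lambda c^\sigma,\qquad \lambda=j\delta^j,\qquad \delta^{j(1-\sigma)}=\theta .
\]
Then $\sigma\in(0,1)$, $1-\sigma=O(1/j)$, and (\ref{sum}) holds. Error terms below refer to $j\to\infty$ and are uniform over plans. Efficient welfare is $S^*=\lambda W^\sigma(1-\delta)^{\sigma-1}=\lambda(W+o(1))$.

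Consider spending all wealth at date $j+1<T$. Utility at that date is $a=j\theta W_T^\sigma$. As $H^{-1}(a)/a\to1/h_\infty$ when $a\to\infty$, (\ref{sand}) shows that, for all $T$ large enough given $j$,
\begin{equation}\label{binge}
P(c^T)\ge\lambda\big(\theta\mu_\infty W-o(1)\big).
\end{equation}

Next take any feasible plan $c$. Give a date-$t$ node a weight equal to $\delta^{t-1}$ times its probability. Call the node \emph{low} if $S_n(c)\le h_\infty K$, and \emph{high} otherwise. Split $S(c)=S^{low}+S^{high}$ accordingly. At a low node before date $T$ we have $Y(a,b)\le b+a/h_\infty\le S_n(c)/h_\infty\le K$. Iterating (\ref{mult}) gives
\begin{equation}\label{split}
P(c)\le\mu(K)S^{low}+\mu_\infty S^{high}.
\end{equation}
The weighted sum of $S_n(c)$ over the nodes of any one date is at most $S^*$. By Markov's inequality, the high nodes of that date have weight at most $S^*/(h_\infty K)$. Using this for the first $j$ dates, the total weight $\nu$ of high nodes satisfies
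\[
\nu\le\frac{jS^*}{h_\infty K}+\frac{\delta^j}{1-\delta}=O(j^2\delta^j),\qquad\text{so}\qquad \nu^{1-\sigma}\le\theta+o(1).
\]
Let $Z\in[0,W]$ be the expected present value of spending at low nodes. H\"older's inequality yields
\begin{align*}
S^{low}&\le\lambda(1-\delta)^{\sigma-1}Z^\sigma\le\lambda\big(Z+o(1)\big),\\
S^{high}&\le\lambda\nu^{1-\sigma}(W-Z)^\sigma\le\lambda\big(\theta(W-Z)+o(1)\big).
\end{align*}
For an equilibrium plan, these bounds, (\ref{binge}) and (\ref{split}) imply $(\theta\mu_\infty-\mu(K))Z\le o(1)$. Thus $Z=o(1)$, and $S(c^T)\le(\theta+o(1))S^*$ for all large $T$. Since $\theta$ can be taken arbitrarily close to $\mu_0/\mu_\infty$, we obtain our main result.

\begin{proposition}\label{p2}
Suppose $h_\infty>0$, and let
\[
\Gamma=\frac{\kappa+(1-\kappa)/h_0}{\kappa+(1-\kappa)/h_\infty}.
\]
\begin{enumerate}
\item In every economy, every limit plan satisfies $S(\bar c)\ge\Gamma S^*$.
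\item For any tree, any $(W_T)$, any $\delta=1/R$ and any $\varepsilon>0$, there is a utility $u(c)=\lambda c^\sigma$ for which every limit plan satisfies $S(\bar c)\le(\Gamma+\varepsilon)S^*$.
\item The inefficiency vanishes in all economies if and only if $\varphi$ is linear or $\kappa=1$.
\end{enumerate}
\end{proposition}

The long-run guarantee depends on the spread of marginal self-control costs. A linear cost has $\Gamma=1$, however steep it is. For a fully naive consumer with $\beta>0$, a quadratic cost has $\Gamma=\beta$, however small it is.

\subsection{Equilibrium for a Strictly Convex Cost Function}

From here on the consumer is fully naive. We first derive an Euler inequality that holds for any $\varphi$. The maps $H$ and $H^{-1}$ are Lipschitz on bounded sets, so $P(c)$ responds to each $u(c_n)$ at a rate that is locally bounded above and away from zero. As $u'(0+)=\infty$, equilibrium consumption is positive at all nodes up to date $T$.

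Take a node $n$ of date at most $T-2$ and a successor $n'$, and let $b_n=\delta\E_nP_{n'}$. Moving a little wealth from $n$ to $n'$ cannot raise $P_n$. By (\ref{rec}),
\begin{equation}\label{euler}
u'(c_n)\ \ge\ \delta R\,\frac{H'(b_n)}{H'(P_{n'})}\,u'(c_{n'}).
\end{equation}
The opposite move gives the reverse inequality with left derivatives. If $h_\infty>0$, it implies
\begin{equation}\label{euler2}
u'(c_n)\le\delta R\,u'(c_{n'})/h_\infty .
\end{equation}

Now let $\varphi$ be strictly convex and $h_\infty>0$. For each compact interval $I\subset(0,\infty)$ there is $\eta>0$ such that
\begin{equation}\label{wedge}
H'(\delta P)\ge(1+\eta)H'(P)\qquad\text{for all }P\in I.
\end{equation}
Indeed, $H'(\delta P)/H'(P)$ is at least the ratio of the chord slopes of $H$ over $[\delta P,\sqrt\delta P]$ and $[\sqrt\delta P,P]$. That ratio is continuous in $P$ and exceeds one.

\textsc{Persistence:} Suppose $c^T\to c^*$ along some sequence. Let $n$ be the root and $n'$ a successor with the largest $P_{n'}$. Passing to a subsequence, $n'$ does not depend on $T$. Then $b_n\le\delta P_{n'}$ and $u(c^T_{n'})\le P_{n'}\le S_{n'}(c^T)/h_\infty$. So $P_{n'}$ eventually stays in a compact subinterval of $(0,\infty)$. Now (\ref{euler}) and (\ref{wedge}) give $u'(c^*_1)\ge(1+\eta)\delta Ru'(c^*_2)$, which is false.

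\textsc{Saving:} Assume there is no uncertainty, and let $\bar c$ be a limit plan. By (\ref{euler}) and (\ref{euler2}), its entries are either all zero or all positive, and (\ref{guar}) excludes the first case. The preceding argument, applied at date $t$, gives $u'(\bar c_t)>\delta Ru'(\bar c_{t+1})$. Hence $u'(\bar c_t)/u'(c^*_t)$ is strictly decreasing in $t$.

If $\bar c_t<c^*_t$, then $\bar c$ is below $c^*$ at all earlier dates as well. If $\bar c_t\ge c^*_t$, then $\bar c$ is strictly above $c^*$ at all later dates, although it costs no more in total. In either case $\bar c$ spends strictly less than $c^*$ through date $t$.

When $\delta R=1$, the plan $\bar c$ is strictly increasing. Suppose it were bounded by $M$. Since $S_t(c^T)\to S_t(\bar c)$, all limit points of $P_t$ would lie between $u(\bar c_1)$ and $u(M)/((1-\delta)h_\infty)$. A single $\eta$ would then work at all dates, so $u'(\bar c_t)\to0$. This is impossible for a bounded plan. We collect these conclusions.

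\begin{proposition}\label{p3}
Suppose $\kappa=0$, $h_\infty>0$ and $\varphi$ is strictly convex.
\begin{enumerate}
\item The inefficiency persists in every economy.
\item Without uncertainty, every limit plan oversaves at every date:
\[
\sum_{i\le t}R^{1-i}\bar c_i<\sum_{i\le t}R^{1-i}c^*_i\qquad\text{for all }t.
\]
\item Without uncertainty and with $\delta R=1$, efficient consumption is constant, while every limit plan is strictly increasing and unbounded.
\end{enumerate}
\end{proposition}

The consumer's savings act as collateral for the decoy. The more he stands to lose, the more tempting an offer he can refuse. A more tempting decoy raises his marginal cost of self-control, and this allows the firm to post a better bait. Competition is over baits, so it pushes consumption into the future.

Counting the effort of refusal makes matters worse. An equilibrium attains (\ref{upper}) at every node on the path before date $T$, which forces $s=b_n$. The consumer thus bears the cost $g(b_n)$ each time. In case (3), $P_{t+1}\ge S_{t+1}(c^T)$ and $S_{t+1}(\bar c)\ge S(\bar c)\ge\Gamma S^*$, so the cost per period is at least $g(\delta\Gamma S^*)$ in the limit. Take $u(c)=\sqrt c$, hold $(1-\delta)W$ fixed, and let $\delta\to1$. This cost diverges while efficient utility per period stays constant. Net of self-control costs, a sufficiently patient consumer is then worse off than if he consumed nothing.

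\subsubsection{Contracts That the Consumer Can Leave}

Persistence does not depend on the threat of zero consumption forever. Keep the assumptions of Proposition \ref{p3}, with no uncertainty, $\delta R=1$ and a constant income $\omega>0$. Then $c^*_t=\omega$. Suppose that between periods the consumer may leave for a new competitive contract, which he does if it has a higher perceived value. Firms remain committed.

Following Gottlieb and Zhang, we impose this through non-lapsing constraints. Put $O_{T+1}=0$ and proceed backwards. A contract starting at date $t$ is \emph{lapse-proof} if each of its continuations at a date $i>t$, on or off the path, has perceived value at least $O_i$. An equilibrium from date $t$ maximizes perceived value among lapse-proof contracts financed by income from $t$ on, and $O_t$ is its value. Consuming income and then taking the next equilibrium contract is one such contract, so
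\begin{equation}\label{O}
O_t\ge u(\omega)+\delta O_{t+1}.
\end{equation}

Every offer at date $t$ now has $b\ge f_t=\delta O_{t+1}$. Subtracting $f_t$ from the second coordinate of all offers leaves choices unchanged. The one-period analysis therefore replaces (\ref{rec}) by
\[
H(P_t-f_t)=u(c_t)+H(\delta P_{t+1}-f_t),\qquad P_{t+1}\ge O_{t+1}.
\]
These values are attained by lapse-proof contracts. The decoy continues with the equilibrium contract from $t+1$, so it is an option to cash out. The bait continues with one payment of utility $P_t/\delta-\delta O_{t+2}\ge0$, followed by the equilibrium contract from $t+2$, if any. The admissible plans form a nonempty compact set, so each $O_t$ is well defined.

Suppose $c^T\to c^*$ along some sequence. Shifting consumption from date $1$ to date $2$ raises $P_2$ and leaves later values unchanged, so it is admissible. As before,
\[
u'(c_1)\ge\frac{H'(\delta P_2-f_1)}{H'(P_2-f_2)}\,u'(c_2).
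\]
Both arguments of $H'$ are bounded, because $P_2\le S_2(c^T)/h_\infty$. By (\ref{O}), the lower one in the fraction exceeds the upper one by
\[
(1-\delta)(P_2-O_2)+O_2-\delta O_3\ge u(\omega).
\]
Comparing chord slopes as in (\ref{wedge}), the fraction is bounded below by a constant greater than one. This contradicts $c_1^T,c_2^T\to\omega$.

\begin{proposition}
Suppose $\kappa=0$, $h_\infty>0$, $\varphi$ is strictly convex, there is no uncertainty, $\delta R=1$ and income is constant. The inefficiency persists when contracts must be lapse-proof. In particular, for large $T$ the consumer's welfare is strictly lower than if he simply consumed his income.
\end{proposition}

\subsection{Equilibrium for a Power Cost Function}

The guarantee of Proposition \ref{p2} is not available when $\beta=0$ and marginal costs are unbounded. We treat the leading example of this case. There is no uncertainty, $\kappa=\beta=0$, and
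\[
u(c)=c^\sigma,\qquad\varphi(r)=kr^\gamma,\qquad 0<\sigma<1<\gamma,\quad k>0,\quad\delta R^\sigma<1 .
\]
Here $H^{-1}(q)=q+kq^\gamma$. With $Q_t=H(P_t)$, recursion (\ref{rec}) reads $Q_t=u(c_t)+D(Q_{t+1})$, where $D=D(q)$ solves $D+kD^\gamma=\delta q+\delta kq^\gamma$. Let $d=\delta^{1/\gamma}$. Substituting $\delta q$ and $dq$ for $D$ shows that $\delta q\le D\le dq$. Also $k(dq)^\gamma=kD^\gamma+D-\delta q\le kD^\gamma+q$. Hence
\begin{equation}\label{D}
dq-(q/k)^{1/\gamma}\le D(q)\le dq .
\end{equation}
The firm thus behaves almost as if the discount factor were $d>\delta$.

Let $L(c)=\sum_{t<T}d^{t-1}u(c_t)$. Since $D(Q_T)=H(\delta u(c_T))\le(\delta u(c_T)/k)^{1/\gamma}$, every feasible plan satisfies
\begin{equation}\label{Lup}
Q_1\le L(c)+\big((\delta R^\sigma)^{T-1}W^\sigma/k\big)^{1/\gamma}=L(c)+o(1)
\end{equation}
as $T\to\infty$. If $c_T=0$, then $Q_{t+1}\le d^{-t}L(c)$, and summing the errors in (\ref{D}) gives
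\begin{equation}\label{Llow}
Q_1\ge L(c)-BL(c)^{1/\gamma},\qquad B=k^{-1/\gamma}\sum_{t\ge1}d^{\,t-1-t/\gamma}<\infty .
\end{equation}
By H\"older's inequality, the maximum of $L$ over feasible plans is $W_T^\sigma\Omega_T^{1-\sigma}$, where $\Omega_T=\sum_{t<T}(dR^\sigma)^{(t-1)/(1-\sigma)}$. It is attained with $c_T=0$.

Suppose $dR^\sigma\ge1$, so that $\Omega_T\to\infty$. By (\ref{Lup}) and (\ref{Llow}), equilibrium plans satisfy $L(c^T)\ge(1-o(1))W^\sigma\Omega_T^{1-\sigma}$. On the other hand, for each fixed $t$,
\[
L(c^T)\le d^{t-1}u(R^{t-1}W)+(W-R^{1-t}c^T_t)^\sigma\,\Omega_T^{1-\sigma}.
\]
Together these force $c^T_t\to0$.

Suppose instead that $dR^\sigma<1$. Consuming everything at date $1$ shows that $Q_1\ge u(W_T)$ in equilibrium. By (\ref{Lup}) and dominated convergence, every limit plan has $\sum_td^{t-1}u(\bar c_t)\ge u(W)$, so it is not zero. Moreover $Q_1$ is bounded, and hence so is $P_2\le P_1/\delta$. The persistence argument above used $h_\infty>0$ only to obtain this bound, so it applies. This gives a sharp threshold.

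\begin{proposition}
In the power specification above:
\begin{enumerate}
\item If $\delta^{1/\gamma}R^\sigma<1$, every limit plan satisfies $0<S(\bar c)<S^*$.
\item If $\delta^{1/\gamma}R^\sigma\ge1$, equilibrium consumption at each fixed date and equilibrium welfare both converge to zero, for every $k>0$.
\end{enumerate}
\end{proposition}

For $\delta R=1$, the loss is total exactly when $\sigma\gamma\ge1$. The case $u(c)=\sqrt c$, $\varphi(r)=kr^2$ isolates the role of the decoy. If menus may contain only two offers, indulging contracts are best and $A(a,b)$ is replaced by $b+a+ka^2$. The perceived value of a plan becomes $S(c)+k\sum_{t<T}\delta^{t-1}c_t$. This is at most $S(c)+kW_T$, and the efficient plan for horizon $T-1$ achieves $S^*_{T-1}+kW_{T-1}$. So with two offers welfare tends to $S^*$, and with three it tends to zero.

\subsection{Equilibrium for a Piecewise Linear Cost Function}

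We end with the specification that Masatlioglu, Nakajima and Ozdenoren (2019) use to study willpower. The cost has slope $l>0$ up to the willpower stock $w$, and slope $k>l$ beyond it. Then $H$ has slope $h_0=(1+\beta l)/(1+l)$ up to $K=(1+l)w/(1-\beta)$, and slope $h_\infty=(1+\beta k)/(1+k)$ thereafter. Assume $\kappa=0$, no uncertainty and $\delta R=1$, and write $c^*=(1-\delta)W$ for the constant efficient consumption. We measure willpower by
\[
\hat w=(1-\delta)h_\infty K,
\]
which is proportional to $w$.

Let $\ell(c)=u(c^*)+u'(c^*)(c-c^*)$ and $\Delta(c)=(h_0/h_\infty)u(c)-\ell(c)$. The function $\Delta$ is concave and $\Delta(c^*)>0$. Condition (\ref{sum}) implies $u(c)/c\to0$, so $\Delta(c)/c\to-u'(c^*)$. Hence $\Delta$ has a unique zero $\hat c>c^*$.

We use the following continuation plan, a \emph{plateau at $c$}. Let $\delta u(c)>\hat w$ and $p=u(c)/((1-\delta)h_\infty)$. The consumer gets $c$ in each period before $T$, and $u^{-1}(p)$ at $T$. Since $\delta p>K$, we have $H(p)-H(\delta p)=u(c)$, so $P_t=p$ throughout the plateau. The present value of the last payment tends to zero with $T$.

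\textsc{Low Willpower:} Let $\hat w<\delta u(c^*)$. For $c<c^*$ close to $c^*$, a plateau at $c$ from date $1$ is feasible for large $T$. Thus $\liminf P(c^T)\ge S^*/h_\infty$. As $P(c^T)\le S(c^T)/h_\infty$, the inefficiency vanishes.

\textsc{Intermediate Willpower:} Let $\delta u(c^*)<\hat w<\delta u(\hat c)$, and suppose $c^T\to c^*$ along some sequence. Pass to a subsequence on which each $P_t$ has a limit $\bar P_t$. Then $\bar P_t\le S^*/h_\infty$, so $\delta\bar P_t<K$. If $\bar P_t>K$ for some $t\ge2$, the ratio in (\ref{euler}) at date $t-1$ is eventually $h_0/h_\infty>1$, contradicting $c^T\to c^*$. So for $t\ge2$ we have $\bar P_t\le K$ and $\bar P_t=u(c^*)/h_0+\delta\bar P_{t+1}$. The only bounded solution is $\bar P_t=S^*/h_0$, and (\ref{rec}) then gives $\bar P_1=S^*/h_0$ too.

The firm can do better. Choose $c\in(c^*,\hat c)$ with $\delta u(c)>\hat w$. For large $j$, let the consumer get $c'$ for $j$ periods and then a plateau at $c$, where $(1-\delta^j)c'+\delta^jc=c^*-\delta^{2j}$. This plan is feasible for large $T$. By (\ref{mult}), its perceived value $P$ satisfies
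\[
(1-\delta)h_0P\ge(1-\delta^j)u(c')+\delta^j\frac{h_0}{h_\infty}u(c)=u(c^*)+\delta^j\Delta(c)+o(\delta^j).
\]
Since $\Delta(c)>0$, a fixed large $j$ gives a value above $S^*/h_0$ by a margin independent of $T$. This contradiction shows that the inefficiency persists.

\textsc{High Willpower:} Let $\hat w>u(\hat c)$. There is $\eta>0$ with $\Delta(e)\le-\eta e$ for all $e\ge u^{-1}(\hat w)$. By (\ref{guar}), $h_0P(c^T)\ge S^*-o(1)$. If $P_t\le K$ at all dates, then $S(c^T)\ge h_0P(c^T)$. Otherwise, let $j+1$ be the first date with $P_{j+1}>K$, and let $e=(1-\delta)\sum_{t>j}\delta^{t-j-1}c_t$. By Jensen's inequality,
\[
K<P_{j+1}\le\frac{u(e)}{(1-\delta)h_\infty},
\]
so $u(e)>\hat w$. Using $u\le\ell$ and the budget constraint,
\begin{align*}
h_0P(c^T)&=\sum_{t\le j}\delta^{t-1}u(c_t)+\delta^jh_0P_{j+1}\\
&\le\sum_{t\le j}\delta^{t-1}\ell(c_t)+\delta^j\,\frac{\ell(e)-\eta e}{1-\delta}\ \le\ S^*-\frac{\eta\delta^je}{1-\delta}.
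\end{align*}
Hence $\delta^je\to0$. As $u(e)/e$ is bounded on this range, $\delta^jP_{j+1}\to0$ as well. The first line then gives $S(c^T)\ge S^*-o(1)$, so the inefficiency vanishes. The three cases yield our last result.

\begin{proposition}
Suppose $\kappa=0$, there is no uncertainty, $\delta R=1$, and $\varphi$ is piecewise linear as above.
\begin{enumerate}
\item If $\hat w<\delta u(c^*)$, the inefficiency vanishes.
\item If $\delta u(c^*)<\hat w<\delta u(\hat c)$, the inefficiency persists.
\item If $\hat w>u(\hat c)$, the inefficiency vanishes.
\end{enumerate}
\end{proposition}

We have not classified the point $\hat w=\delta u(c^*)$ or the interval $[\delta u(\hat c),u(\hat c)]$.

In the one-shot contract, more willpower never hurts the consumer. Over a long horizon it can. In the first range, his efficient savings already support a decoy that takes him beyond the kink, so the firm has no reason to distort them. In the second range they no longer do, but larger savings would. The firm distorts his consumption, and long-run welfare is strictly lower than with less willpower. In the third range, the savings needed to reach the kink cost more than the better bait is worth, and the efficient plan returns.

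\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Ahn, D., R. Iijima and T. Sarver (2020). Naivete about temptation and self-control: Foundations for recursive naive quasi-hyperbolic discounting. \emph{Journal of Economic Theory} 189, 105087.
\item Chatterjee, S. and D. Garrett (2026). Competitive credit and present bias: A stochastic discounting approach. arXiv:2602.09728.
\item Citanna, A., D. Gottlieb, P. Siconolfi and X. Zhang (2023). Corrigendum: Long-term contracting with time-inconsistent agents. \emph{Econometrica} 91(3), online, 25--30.
\item Citanna, A. and P. Siconolfi (2022). Cited as described in Section 1.1 of Chatterjee and Garrett (2026).
\item Fudenberg, D. and D. Levine (2006). A dual-self model of impulse control. \emph{American Economic Review} 96, 1449--1476.
\item Gottlieb, D. and X. Zhang (2021). Long-term contracting with time-inconsistent agents. \emph{Econometrica} 89, 793--824.
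\item Gul, F. and W. Pesendorfer (2001). Temptation and self-control. \emph{Econometrica} 69, 1403--1435.
\item Gul, F. and W. Pesendorfer (2004). Self-control and the theory of consumption. \emph{Econometrica} 72, 119--158.
\item Heidhues, P. and B. K\H{o}szegi (2010). Exploiting na\"ivete about self-control in the credit market. \emph{American Economic Review} 100, 2279--2303.
\item Koopmans, T. (1960). Stationary ordinal utility and impatience. \emph{Econometrica} 28, 287--309.
\item Kreps, D. and E. Porteus (1978). Temporal resolution of uncertainty and dynamic choice theory. \emph{Econometrica} 46, 185--200.
\item Krusell, P., B. Kuru\c{s}\c{c}u and A. Smith (2010). Temptation and taxation. \emph{Econometrica} 78, 2063--2084.
\item Masatlioglu, Y., D. Nakajima and E. Ozdenoren (2019). Contract design with costly convex self-control. arXiv:1907.07628.
\item Masatlioglu, Y., D. Nakajima and E. Ozdenoren (2020). Willpower and compromise effect. \emph{Theoretical Economics} 15, 279--317.
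\item Noor, J. and N. Takeoka (2010). Uphill self-control. \emph{Theoretical Economics} 5, 127--158.
\item Noor, J. and N. Takeoka (2015). Menu-dependent self-control. \emph{Journal of Mathematical Economics} 61, 1--20.
\end{list}}

\end{document}
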